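\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\renewcommand{\epsilon}{\varepsilon}
\DontPrintSemicolon

\title{Bandit Multiclass Boosting at Full-Information Rates\\ via Gradient Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online booster combines weak learners with edge $\gamma$ and excess loss $S$ to reach error rate $\epsilon$ on a stream with $k$ classes. Jung, Goetz and Tewari left open how the required numbers of learners and examples depend on $k$. Under \emph{bandit feedback}, where the booster learns only whether its prediction was correct, the known sample complexity also deteriorates from $\epsilon^{-1}$ to $\epsilon^{-2}$. We close both gaps up to logarithmic factors. Our booster needs only bandit feedback, and it uses $\tO(\log(1/\epsilon)/\min\{\gamma,k\gamma^2\})$ learners and, for $S\ge1/\gamma$, $\tO(kS/(\epsilon\gamma))$ examples. Both bounds are optimal up to logarithms even with full information. Each learner's step size is selected by a one-dimensional online algorithm from unbiased estimates of a gradient alignment and a local curvature, as in the GALA method of Jiang, Kavis and Mokhtari. The local curvature yields the dependence on $k$. A Boyer--Moore majority vote lets the booster train mostly on labels that it wants to predict anyway.
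\end{abstract}

\section{Introduction}

Online boosting coordinates $N$ weak online learners, each of which beats random guessing by an edge $\gamma$ after paying a start-up cost $S$. The goal is to misclassify only an $\epsilon$ fraction of a possibly adversarial stream. A booster is judged by the number $N$ of learners it keeps and the number $T$ of examples it needs to reach this error rate. For two classes, both numbers are known up to logarithmic factors~\cite{BKL15}.

With $k$ classes the picture is incomplete, especially when the booster is told only whether its own prediction was right. We single out three gaps.
\begin{enumerate}
\item \textbf{Learners.} With full information, $\bigO(\gamma^{-2}\log(k/\epsilon))$ learners suffice and $\Omega(k^{-2}\gamma^{-2}\log(1/\epsilon))$ are necessary~\cite{JGT17}. The first bound increases with $k$ and the second decreases.
\item \textbf{Examples.} The same algorithm uses $\tO(\min\{k^{5/2},k/\gamma\}S/(\epsilon\gamma))$ examples, against a lower bound of $\Omega(kS/(\epsilon\gamma))$. Closing these two gaps in $k$ is posed as an open problem in~\cite[Section 3.2]{JGT17}. The lower bound on examples was later matched up to logarithms, but with about $1/(\epsilon\gamma^2)$ learners~\cite{FKL18}.
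\item \textbf{Feedback.} Existing bandit boosters~\cite{CLL14,ZJT19} explore at a fixed rate. The best of their mistake bounds has an additional term of order $\sqrt T$, so its sample complexity scales as $\epsilon^{-2}$.
\end{enumerate}

\paragraph{Our contributions:}
One algorithm closes all three gaps up to logarithmic factors; see Table~\ref{tab}. Throughout,
\[
\kappa=\min\{k,1/\gamma\},\qquad \psi=\kappa\gamma^2=\min\{\gamma,k\gamma^2\}.
\]
\begin{enumerate}
\item We treat the weight of a weak learner as a learning rate and select it by the rule of GALA~\cite{JKM25}: accumulated alignment divided by accumulated local curvature. For a suitable potential, one bandit observation estimates both quantities without bias. Each learner then makes progress of order $\psi$, whereas a global curvature bound gives $\gamma^2$.
\item We arrange groups of learners in a Boyer--Moore vote whose counter determines how often to explore. With $N=\bigO(\psi^{-1}\log\kappa\,\log(1/\epsilon))$ learners, the booster makes $\epsilon T+\tO(kS/\gamma+k/\gamma^2)$ mistakes. The second term does not depend on $T$.
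\item We show that $N=\Omega(\psi^{-1}\log(1/\epsilon))$ is necessary even with full information. This improves the previous lower bound by a factor of order at least $k$.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
 & Feedback & Learners $N$ & Examples $T$\\
\midrule
OnlineMBBM~\cite{JGT17} & full & $\bigO(\gamma^{-2}\log\frac k\epsilon)$ & $\tO(\min\{k^{5/2},\frac k\gamma\}\frac{S}{\epsilon\gamma})$\\[2pt]
AdaBoost.OLM++~\cite{FKL18} & full & $\tO(\gamma^{-2}\epsilon^{-1})$ & $\tO(\frac{kS}{\epsilon\gamma})$\\[2pt]
BanditBBM~\cite{ZJT19} & bandit & $\bigO(\gamma^{-2}\log\frac k\epsilon)$ & scales as $\epsilon^{-2}$\\[2pt]
Corollary~\ref{cor} & bandit & $\bigO(\psi^{-1}\log\kappa\,\log\frac1\epsilon)$ & $\tO(\frac{kS}{\epsilon\gamma})$\\
\midrule
Lower bound~\cite{JGT17} & full & $\Omega(k^{-2}\gamma^{-2}\log\frac1\epsilon)$ & $\Omega(\frac{kS}{\epsilon\gamma})$\\[2pt]
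Theorem~\ref{thm:lower} & full & $\Omega(\psi^{-1}\log\frac1\epsilon)$ & $\Omega(\frac{kS}{\epsilon\gamma})$\\
\bottomrule
\end{tabular}
\caption{Resources for error rate $\epsilon$. The table assumes $S=\tilde\Omega(1/\gamma)$, and the lower bound of~\cite{JGT17} assumes $S=\tilde\Omega(k/\gamma)$. Note that $\psi^{-1}\log\kappa\le\gamma^{-2}$.}
\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Online boosting}
The subject begins with Oza and Russell~\cite{OR01}, and worst-case guarantees appear in~\cite{CLL12,BKL15}. Jung, Goetz and Tewari~\cite{JGT17} brought the edge-over-random condition of~\cite{MS13} to the online setting, and we use their condition. Learning the weights of the learners online goes back to~\cite{BKL15} and was refined in~\cite{FKL18,AKZ22}. Those analyses credit each learner with progress of order $\gamma^2$. Noarov and Roth~\cite{NR26} recently gave a booster for probabilistic forecasting that uses a single online linear oracle. In the batch setting, bounds independent of $k$ are known under a different weak learning condition~\cite{BDMM23}. All of these works observe the true label.

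\paragraph{Bandit multiclass prediction}
The bandit boosters of~\cite{CLL14,ZJT19} follow the Banditron~\cite{KST08} in combining uniform exploration with importance weighting. For linear classifiers with a one-versus-rest margin, Beygelzimer et al.~\cite{BPS19} obtain a finite mistake bound by exploring only when no class claims the example. We share that principle. However, their Perceptrons are updated according to their own predictions, which a black-box weak learning guarantee does not allow. Training on a uniformly random wrong label is known as learning from complementary labels~\cite{INHS17}.

\paragraph{Online selection of learning rates}
Zhuang, Cutkosky and Orabona~\cite{ZCO19} choose the step size of SGD by online learning on a quadratic surrogate built from a global smoothness constant. GALA~\cite{JKM25} uses a local estimate in its place, so that the guarantee depends on the average curvature encountered. This is the idea we bring to multiclass boosting.

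\paragraph{Other ingredients}
The candidate-and-counter vote is due to Boyer and Moore~\cite{BM91}. Following an example's random walk through layers of classifiers, and sampling it according to its position, are ideas from boost-by-majority~\cite{Fre95} and martingale boosting~\cite{LS05}. Our multiplicative update has the form of Prod~\cite{CMS07}.

\section{Preliminaries}\label{sec:prelim}

The labels are $[k]=\{1,\dots,k\}$ with $k\ge2$, and $e_l$ is the $l$th coordinate vector. Round $t$ proceeds as follows.
\begin{enumerate}
\item The environment chooses $(x_t,y_t)$, possibly depending on earlier rounds.
\item Each learner $i\in[N]$ sees $x_t$ and casts a vote $h_t^i\in[k]$.
\item The booster tosses fresh private coins, predicts $\hat y_t$, and observes only $\ind{\hat y_t=y_t}$.
\item The booster sends each learner a cost vector $c_t^i\in\mathbb R^k$.
\end{enumerate}
The costs must be \emph{valid}: $c_t^i\ge0$, $\|c_t^i\|_1\le1$, $c_t^i(y_t)=0$, and $c_t^i$ is determined by the earlier rounds, $y_t$, the coins, and $h_t^1,\dots,h_t^{i-1}$. In particular, a learner's cost cannot react to its own current vote. We write $M_T=\sum_{t\le T}\ind{\hat y_t\ne y_t}$. A learner is \emph{$(\gamma,S)$-weak}, for $\gamma\in(0,1/2]$ and $S\ge0$, if it satisfies the following.

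\begin{assumption}\label{ass}
For every $T$ and every sequence of valid costs, with probability at least $1-\delta_0$,
\begin{equation}\label{eq:wlc}
\sum_{t=1}^T c_t(h_t)\le\frac{1-\gamma}{k}\sum_{t=1}^T\|c_t\|_1+S.
\end{equation}
\end{assumption}

This is the inequality of~\cite[Definition 1]{JGT17}, with the importance weight absorbed into the cost. As there, it is a condition on the learner and the environment together. As in~\cite{ZJT19}, the learner is trained from cost vectors, because the label may be unknown. We never send it an estimated cost that is invalid for the true label. Remark~\ref{rem:full} covers learners that must be shown the label.

\subsection{Background: online learning}
Given pairs $(a_t,L_t)$ of alignments and curvatures, consider the losses $f_t(\eta)=-a_t\eta+L_t\eta^2/2$ on $[0,1]$. Follow-the-Regularized-Leader with regularizer $B\eta^2/2$ plays
\begin{equation}\label{eq:ftrl}
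\eta_t=\mathrm{clip}_{[0,1]}\left(\frac{\sum_{s<t}a_s}{B+\sum_{s<t}L_s}\right),
\end{equation}
which is the learning rate rule of~\cite{JKM25}. Our pairs will be random estimates. For a quantity $Y_t$ determined by the end of round $t$, let $\bar Y_t$ be its expectation over the booster's coins in that round, given everything that precedes them. Appendix~\ref{app:regret} derives the following bound by standard arguments.

\begin{lemma}\label{lem:regret}
Suppose that $a_t^2\le BL_t$ and $0\le L_t\le B$ for all $t$. Fix $T$, $\eta\in[0,1]$ and $\zeta\ge1$. With probability at least $1-3e^{-\zeta}$,
\[
\sum_{t\le T}\Bigl(\eta_t\bar a_t-\frac{\eta_t^2\bar L_t}{4}\Bigr)\ge
\max\Bigl\{0,\ \eta\sum_{t\le T}\bar a_t-\eta^2\sum_{t\le T}\bar L_t\Bigr\}
-21B\zeta-2B\log\Bigl(1+\frac2B\sum_{t\le T}\bar L_t\Bigr).
\]
\end{lemma}

\section{Online step size selection}\label{sec:committee}

We first build a \emph{committee} of $n\ge2$ learners. Given a shortlist $A\subseteq[k]$, it should return $y$ if $y\in A$ and the symbol $\bot$ otherwise. Any other answer is an \emph{error}. Only two kinds of shortlist occur: $A=[k]$, which we call a \emph{search}, and $|A|=1$, which we call a \emph{verification}. We omit the round index and set
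\begin{equation}\label{eq:constants}
K=\min\{k,n\},\qquad \theta=2^{15}\log K,\qquad Z=\theta+3,\qquad B=kZ^2.
\end{equation}
In Algorithm~\ref{alg:committee}, every label on the shortlist bets on receiving more than a $1/k$ share of the votes. Learner $i$ is \emph{consulted} if the loop reaches index $i$.

\begin{algorithm}[ht]
\KwIn{shortlist $A$, votes $h^1,\dots,h^n$, step sizes $\eta^1,\dots,\eta^n\in[0,1]$}
$\lambda^1_l=1/K$ for $l\in A$\;
\For{$i=1$ \KwTo $n$}{
 $z^i_l=\ind{h^i=l}-1/k$ for $l\in[k]$\;
 $\lambda^{i+1}_l=\lambda^i_l(1+\eta^iz^i_l)$ for $l\in A$\;
 \lIf{$\sum_{l\in A}(\lambda^{i+1}_l-1/K)\ge\theta$}{\Return the smallest $l\in A$ maximizing $\lambda^{i+1}_l$}
}
\Return $\bot$\;
\caption{Committee}\label{alg:committee}
\end{algorithm}

We regard each update as a descent step on the potential
\[
\Psi(\lambda)=\sum_{l\in A\setminus\{y\}}\Bigl(\lambda_l-\frac1K\Bigr)-\ind{y\in A}\log(K\lambda_y).
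\]
For a consulted learner, define
\begin{equation}\label{eq:gb}
g^i=\ind{y\in A}z^i_y-\sum_{l\in A\setminus\{y\}}\lambda^i_lz^i_l,\qquad
b^i=\ind{y\in A}(z^i_y)^2+\frac1Z\sum_{l\in A\setminus\{y\}}\lambda^i_l(z^i_l)^2.
\end{equation}
Here $g^i$ is the \emph{alignment} of the update direction with $-\nabla\Psi$. The first term of $b^i$ is the \emph{local curvature} of $\Psi$ in that direction, and the second is added to keep the regret logarithmic. The next lemma is proved in Appendix~\ref{app:progress}.

\begin{lemma}\label{lem:progress}
If learner $i$ is consulted, then $\lambda^i_l\le Z-1$ for $l\in A$ and $\sum_{l\in A}\lambda^i_l\le Zk/K$. Moreover,
\[
\sum_{i\ \mathrm{consulted}}\bigl(\eta^ig^i-(\eta^i)^2b^i\bigr)\le\frac\theta{512}-\frac\theta2\,\ind{\text{the committee returns a label other than }y}.
\]
\end{lemma}

Suppose that in a search a learner votes for $y$ with probability $\gamma$ and uniformly at random otherwise. Its average alignment is then of order $\gamma$ and its average curvature is of order $\gamma+1/k$. The best step gains about $\gamma^2/(\gamma+1/k)$, which is of order $\psi$.

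Two obstacles stand between this calculation and an algorithm. The first is that $g^i$ and $b^i$ depend on the unknown label. The second is that a weak learner may inflate the curvature by voting often for $y$ and often for a wealthy wrong label. We handle the first by estimation. For the second, each learner gets a parameter $\beta^i\in[0,1]$, also learned by~\eqref{eq:ftrl}, which reduces its reward for correct votes when they become frequent.

\paragraph{Training a committee.}
Training takes a weight $\omega\in(0,1]$, with $\omega=1$ in a search. The booster predicts a uniformly random $J\in A$ and observes $\ind{J=y}$. For each consulted learner, with the index $i$ omitted, it computes
\[
u=|A|\,\omega\,z_J\ind{J=y},\qquad v=|A|\,\lambda_Jz_J\ind{J\ne y},\qquad \tau=1-\beta/2.
\]
It feeds the two copies of~\eqref{eq:ftrl} with the pairs
\begin{equation}\label{eq:pairs}
(a,L)=\bigl(u-v,\ 4z_J(u+v/Z)\bigr)\ \text{ for }\eta,\qquad
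(a',L')=(u,\ 4z_Ju)\ \text{ for }\beta,
\end{equation}
and sends the learner the cost
\begin{equation}\label{eq:cost}
c=\begin{cases}
\frac{\tau+\lambda_J}{Z}\,e_J&\text{in a search with }J\ne y,\\
0&\text{in a search with }J=y,\\
\frac{\lambda_J}{kZ}\,e_J&\text{in a verification with }J\ne y,\\
\frac{\omega\tau}{kZ}\sum_{l\ne J}e_l&\text{in a verification with }J=y.
\end{cases}
\end{equation}
A learner that is not consulted, or whose committee is not trained, receives the zero cost and the pairs $(0,0)$.

\begin{remark}
As in~\cite{JKM25}, the surrogate loss comes from a one-step progress inequality, and its coefficients are estimated after the step is chosen. There, the estimate is taken at a random point of a segment. Here, it is taken at a random label of the shortlist.
\end{remark}

\begin{remark}
Under the usual softmax loss, the reward for a correct vote depends on the current score of $y$. Under $\Psi$ it does not. Consequently, a search can be trained on wrong guesses, which occur with probability $1-1/k$. Training only on correct guesses would waste a factor $k$.
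\end{remark}

\section{Mistake analysis}\label{sec:analysis}

A committee will have a small constant error rate, which we amplify by a vote among $d=\bigO(\log(1/\epsilon))$ committees. The Boyer--Moore vote keeps one candidate and a counter $r$. While $r>0$, it asks the next committee only whether the candidate is correct, and predicting the candidate reveals the answer. Algorithm~\ref{alg:booster} trains at most one committee per round, with a probability that grows with the counter. Such training is free whenever the candidate is correct.

\begin{algorithm}[ht]
\KwIn{$\epsilon\in(0,1/2]$; $d=\lceil\log_2(4/\epsilon)\rceil$ consecutive committees of $n$ learners each}
\For{$t=1,2,\dots$}{
 Collect all votes and set $(A_1,r_1)=([k],0)$\;
 \For{$j=1$ \KwTo $d$}{
  Run committee $j$ on $A_j$\;
  \lIf{it returns a label $l$}{$(A_{j+1},r_{j+1})=(\{l\},r_j+1)$}
  \lElseIf{$r_j\ge2$}{$(A_{j+1},r_{j+1})=(A_j,r_j-1)$}
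  \lElse{$(A_{j+1},r_{j+1})=([k],0)$}
 }
 For $j=1,\dots,d+1$ in turn, stop with probability $\rho_j=\min\{1,2^{j-1-d}8^{r_j}\}$\;
 At the stopping index $j$, predict $\hat y_t=J$, drawn uniformly from $A_j$\;
 \lIf{$j\le d$}{train committee $j$ by \eqref{eq:pairs} and \eqref{eq:cost} with $\omega=64^{-r_j}$}
}
\caption{Bandit booster}\label{alg:booster}
\end{algorithm}

Since $\rho_{d+1}=1$, the algorithm always predicts. Its costs are valid: they vanish at $y_t$, they have norm at most one by Lemma~\ref{lem:progress}, and they involve only the votes of earlier learners. A round takes $\bigO(Nk)$ operations, where $N=dn$. The updates use none of $\gamma$, $S$ and $T$.

\begin{theorem}\label{thm:main}
Suppose that each committee contains at least $2^{35}\psi^{-1}\log K$ learners that are $(\gamma,S)$-weak. The other learners may be arbitrary. Fix $T$ and $\delta\in(0,1)$, and let $\zeta=\log(9N/\delta)$. With probability at least $1-\delta-N\delta_0$, Algorithm~\ref{alg:booster} satisfies
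\[
M_T\le\epsilon T+\bigO\Bigl(k\,\log K\,\log\frac1\epsilon\,\Bigl(\frac S\gamma+\Bigl(n+\frac1{\gamma^2}\Bigr)\zeta\Bigr)\Bigr),
\]
where the hidden constant is universal.
\end{theorem}

Appendix~\ref{app:main} proves the theorem from a weighted error bound for each committee. Let $q_j=\rho_j\prod_{j'<j}(1-\rho_{j'})$ be the probability of stopping at $j$. Give round $t$ the weight
\[
\phi_{t,j}=\begin{cases}64^{-r_j}q_j&\text{if }y_t\in A_j,\\ q_j&\text{otherwise,}\end{cases}
\]
and define
\[
X_j=\sum_{t\le T}\phi_{t,j},\qquad E_j=\sum_{t\le T}\phi_{t,j}\ind{\text{committee $j$ errs in round $t$}}.
\]

\begin{lemma}\label{lem:committee}
Under the assumptions of Theorem~\ref{thm:main}, with probability at least $1-8Ne^{-\zeta}-N\delta_0$, every $j\le d$ satisfies $E_j\le X_j/64+\Delta$, where
\[
\Delta=\frac{115\,nB\zeta}{\theta}+\frac{32kZ}{\gamma}\Bigl(2S+\frac{11\zeta}\gamma\Bigr).
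\]
\end{lemma}

The lemma is proved in Appendix~\ref{app:committee}. Choosing $n$ gives the bounds in Table~\ref{tab}.

\begin{corollary}\label{cor}
If all learners are $(\gamma,S)$-weak, then $N=\bigO(\psi^{-1}\log\kappa\,\log(1/\epsilon))$ of them suffice for
\[
M_T\le\epsilon T+\bigO\Bigl(\frac k\gamma\Bigl(S+\frac\zeta\gamma\Bigr)\log\kappa\,\log\frac1\epsilon\Bigr)
\]
with probability at least $1-\delta-N\delta_0$. For $S\ge1/\gamma$, the error rate is therefore at most $2\epsilon$ after $\tO(kS/(\epsilon\gamma))$ examples.
\end{corollary}

\begin{proof}
If $k\le1/\gamma$, take $n=\lceil2^{35}\psi^{-1}\log k\rceil$. Otherwise $\psi=\gamma$, and we take $n=\lceil2C\log C\rceil$ with $C=2^{35}/\gamma$, which gives $n\ge C\log n$. In both cases Theorem~\ref{thm:main} applies, $\log K=\bigO(\log\kappa)$, and $n=\bigO(\psi^{-1}\log\kappa)=\bigO(\gamma^{-2})$.
\end{proof}

With $\epsilon=1/T$, the total number of mistakes is polylogarithmic in $T$.

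\begin{remark}\label{rem:full}
The same bounds hold in the full-information protocol of~\cite{JGT17}, where a learner sees a cost matrix before voting and the label afterwards. The booster runs Algorithm~\ref{alg:booster} but sends the averaged cost $\bar c_t$ of~\eqref{eq:cbar}. For each possible label, this vector is known before the learner votes, and it reveals nothing about the current coins. Assumption~\ref{ass} then gives~\eqref{eq:wlcbar} directly, and the rest of the proof is unchanged.
\end{remark}

\section{Lower bounds}\label{sec:lower}

The next theorem uses the independent-vote construction of~\cite{BKL15,JGT17}. Part (ii) is essentially theirs and is included for completeness. Part (i) comes from a sharper estimate of the testing error. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\gamma\le1/4$, $S\ge2\gamma^{-1}\log(1/\delta_0)$ and $T_0=\lfloor kS/(4\gamma)\rfloor$. For every $N$ there are an environment and $N$ learners that are $(\gamma,S)$-weak with the following property. Any booster, even one with full information, errs with conditional probability, given the earlier rounds,
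\begin{enumerate}
\item[(i)] at least $\frac14e^{-16N\psi}$ in every round, and
\item[(ii)] at least $\frac12$ in each of the first $T_0$ rounds.
\end{enumerate}
In particular, $\E M_T\le\epsilon T$ with $\epsilon<1/4$ requires $N\ge\frac1{16\psi}\log\frac1{4\epsilon}$ and $T\ge\frac{T_0}{2\epsilon}$.
\end{theorem}

Because the bounds are conditional, $M_T$ stochastically dominates the corresponding binomial variables, so they also constrain high-probability guarantees. When $S\ge\zeta/\gamma$, Corollary~\ref{cor} is within a factor $\bigO(\log\kappa)$ of the optimal $N$ and within a factor $\bigO(\log\kappa\,\log(1/\epsilon))$ of the optimal $T$. Both factors stay bounded as $k\to\infty$. Thus, up to logarithms, the number of learners falls like $1/(k\gamma^2)$ until $k$ reaches $1/\gamma$, and then stays at $1/\gamma$.

\begin{remark}
With full information, a Chernoff bound on the exact potential in~\cite[Theorem 2]{JGT17} already gives $N=\bigO(\psi^{-1}\log(k/\epsilon))$. The contribution of Corollary~\ref{cor} is to reach the optimal orders of $N$ and $T$ together, and to do so with bandit feedback.
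\end{remark}

\section{Conclusion}

We determined, up to logarithmic factors, the numbers of weak learners and examples needed for online multiclass boosting under the edge-over-random condition. They are the same with bandit feedback as with full information. Step sizes learned from alignment and local curvature give the dependence on $k$, and the Boyer--Moore vote removes the cost of persistent exploration.

The comparison between the two kinds of feedback is a worst-case statement for given $(\gamma,S)$, and a particular learner may achieve a smaller $S$ when it sees labels. Our constants are large, and we have not evaluated the algorithm empirically. Whether the remaining logarithmic factors are necessary is open.

\appendix
\section*{Appendix}

We repeatedly use a standard form of Freedman's inequality. If $\nu>0$ and $|\nu Y_t|\le1$ for all $t$, then with probability at least $1-e^{-\zeta}$,
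\begin{equation}\label{eq:freedman}
\sum_{t\le T}(Y_t-\bar Y_t)\le\nu\sum_{t\le T}\overline{Y_t^2}+\frac\zeta\nu.
\end{equation}
Indeed, $e^x\le1+x+x^2$ for $|x|\le1$. Hence $\exp\sum_{s\le t}\bigl(\nu(Y_s-\bar Y_s)-\nu^2\overline{Y_s^2}\bigr)$ is a supermartingale, and Markov's inequality applies.

\section{Proof of Lemma~\ref{lem:regret}}\label{app:regret}

Let $F_t(x)=Bx^2/2+\sum_{s\le t}f_s(x)$ and $H_t=B+\sum_{s\le t}L_s$. Since $\eta_t$ minimizes $F_{t-1}$ on $[0,1]$, we have $F_{t-1}'(\eta_t)(x-\eta_t)\ge0$ for $x\in[0,1]$. Therefore
\[
F_t(x)\ge F_t(\eta_t)+f_t'(\eta_t)(x-\eta_t)+\frac{H_t}2(x-\eta_t)^2\ge F_t(\eta_t)-\frac{f_t'(\eta_t)^2}{2H_t}.
\]
Also $|f_t'(\eta_t)|\le|a_t|+L_t\le2\sqrt{BL_t}$. It follows that $f_t(\eta_t)\le\min F_t-\min F_{t-1}+2BL_t/H_t$. Summing, and using $L_t/H_t\le\log(H_t/H_{t-1})$, we obtain for every $x\in[0,1]$
\begin{equation}\label{eq:detregret}
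\sum_tf_t(\eta_t)\le\sum_tf_t(x)+\frac B2+2B\log\Bigl(1+\frac1B\sum_tL_t\Bigr).
\end{equation}

For $x\in[0,1]$ we have $|f_t(x)|\le\frac32x\sqrt{BL_t}\le\frac32B$. Apply~\eqref{eq:freedman} with $\nu=1/(9B)$ to $-f_t(\eta_t)$ and to $f_t(\eta)$, and with $\nu=1/B$ to $L_t$. With probability at least $1-3e^{-\zeta}$,
\begin{align*}
\sum_tf_t(\eta_t)&\ge-\sum_t\Bigl(\eta_t\bar a_t-\frac{\eta_t^2\bar L_t}4\Bigr)-9B\zeta,\\
\sum_tf_t(\eta)&\le-\eta\sum_t\bar a_t+\frac34\eta^2\sum_t\bar L_t+9B\zeta,\\
\sum_tL_t&\le2\sum_t\bar L_t+B\zeta.
\end{align*}
Substitute these into~\eqref{eq:detregret}, once with $x=\eta$ and once with $x=0$. The inequality $\log(1+s+\zeta)\le\log(1+s)+\zeta$ for $s\ge0$ finishes the proof.\qed

\section{Proof of Lemma~\ref{lem:progress}}\label{app:progress}

Each update multiplies $\lambda_l$ by a number in $[1-1/k,2]$. Hence at all times
\[
\lambda_l-\frac1K\ge-\frac{\min\{1,n/k\}}K=-\frac1k.
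\]
In particular,
\begin{equation}\label{eq:subset}
\sum_{l\in A'}(\lambda_l-1/K)\ge-1\qquad\text{for every }A'\subseteq A.
\end{equation}
If learner $i$ is consulted, then $\sum_{l\in A}(\lambda^i_l-1/K)<\theta$. Together with~\eqref{eq:subset}, this gives $\lambda^i_l\le\theta+2=Z-1$. It also gives $\sum_{l\in A}\lambda^i_l\le\theta+k/K\le Zk/K$.

Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$,
\[
\Psi(\lambda^{i+1})-\Psi(\lambda^i)=\eta^i\sum_{l\in A\setminus\{y\}}\lambda^i_lz^i_l-\ind{y\in A}\log(1+\eta^iz^i_y)\le-\eta^ig^i+(\eta^i)^2b^i.
\]
We have $\Psi(\lambda^1)=0$, so the sum in the lemma is at most $-\Psi(\lambda)$, where $\lambda$ is the final vector. Put $Q=\sum_{l\in A\setminus\{y\}}(\lambda_l-1/K)$. Every final coordinate is at most $2Z$, so
\[
-\Psi(\lambda)\le-Q+\log(2ZK).
\]

By~\eqref{eq:subset}, $Q\ge-1$ always. Suppose that a label $\hat l\ne y$ is returned. If $y\notin A$, then $Q\ge\theta$. If $y\in A$, then $\lambda_y-1/K\le\lambda_{\hat l}-1/K\le Q+1$ by~\eqref{eq:subset}, and the stopping condition gives $\theta\le2Q+1$. In both cases $Q\ge\theta/2-1$.

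Finally, $2Z\le2^{16}K$ and $K\ge2$, so $1+\log(2ZK)\le20\log K\le\theta/512$.\qed

\section{Proof of Lemma~\ref{lem:committee}}\label{app:committee}

Fix a committee and drop the index $j$. Steps 1--3 concern a single learner, and Step 4 sums over the committee. For that learner, let $\varphi_t=\phi_t\ind{\text{the learner is consulted in round }t}$, so that $\sum_t\varphi_t\le X$.

\textbf{Step 1: the estimates are unbiased.}
The committee is trained with probability $q$, and then $J$ is uniform on $A$. If $y\in A$, then $\phi_t=q\omega$. If $A\setminus\{y\}$ is nonempty, then $\phi_t=q$. Therefore
\begin{equation}\label{eq:unbiased}
\bar u_t=\varphi_t\ind{y\in A}z_y,\qquad
\bar v_t=\varphi_t\sum_{l\in A\setminus\{y\}}\lambda_lz_l,\qquad
\bar a_t=\varphi_tg_t,\qquad
\bar L_t=4\varphi_tb_t.
\end{equation}
Checking the cases of~\eqref{eq:cost} in the same way gives $\bar c_t(y)=0$ and
\begin{equation}\label{eq:cbar}
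\bar c_t(l)=\frac{\varphi_t}{kZ}\bigl(\tau_t\ind{y\in A}+\lambda_l\ind{l\in A}\bigr)\qquad(l\ne y).
\end{equation}

Both pairs in~\eqref{eq:pairs} satisfy the hypotheses of Lemma~\ref{lem:regret} with $B=kZ^2$. Indeed, at most one of $u,v$ is nonzero, $0\le L'\le L\le4k$, $u^2\le k\,z_Ju$, and $v^2\le kZ^2\cdot z_Jv/Z$. Moreover, $b_t\le\sum_{l\in[k]}z_l^2\le1$, so $\sum_t\bar L'_t\le\sum_t\bar L_t\le4X$. The error term in Lemma~\ref{lem:regret} is thus at most
\[
R=21B\zeta+2B\log(1+8X/B).
\]
For every learner, we apply that lemma to $\beta_t$ with comparator $1/8$, and to $\eta_t$ with comparator
\[
\eta^*=2^{-17}\min\{1,K\gamma\}.
\]

\textbf{Step 2: a weak learner is aligned.}
Suppose that the learner is $(\gamma,S)$-weak. Put $\xi_t=c_t(h_t)$ and $\sigma_t=\|c_t\|_1/k$, both in $[0,1]$. Applying~\eqref{eq:freedman} with $\nu=\gamma/4$ to $-\xi_t$ and to $\sigma_t$ gives
\[
\Bigl(1-\frac\gamma4\Bigr)\sum_t\bar\xi_t\le\sum_t\xi_t+\frac{4\zeta}\gamma,\qquad
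\sum_t\sigma_t\le\Bigl(1+\frac\gamma4\Bigr)\sum_t\bar\sigma_t+\frac{4\zeta}\gamma.
\]
These two events, the two applications of Lemma~\ref{lem:regret}, and~\eqref{eq:wlc} fail with total probability at most $8e^{-\zeta}+\delta_0$ per learner. We assume that none fails. The rest of the proof is deterministic.

Combine the two displayed inequalities with~\eqref{eq:wlc}, and use $(1-\gamma)(1+\gamma/4)\le(1-\gamma/4)(1-\gamma/2)$. This yields
\begin{equation}\label{eq:wlcbar}
\sum_t(\bar\sigma_t-\bar\xi_t)\ge\frac\gamma2\sum_t\bar\sigma_t-S',\qquad S'=2S+\frac{11\zeta}\gamma.
\end{equation}
We have $\bar\sigma_t-\bar\xi_t=-\sum_l\bar c_t(l)z_l$ and $\sum_{l\ne y}z_l=-z_y$. Hence~\eqref{eq:unbiased} and~\eqref{eq:cbar} give
\[
kZ(\bar\sigma_t-\bar\xi_t)=\tau_t\bar u_t-\bar v_t=\bar a_t-\tfrac12\beta_t\bar u_t,\qquad
kZ\bar\sigma_t\ge\tfrac{k-1}{k}\tau_t\varphi_t\ind{y\in A}\ge\tfrac14\varphi_t\ind{y\in A}.
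\]
Write $U=\sum_t\bar u_t$, $V=\sum_t\bar v_t$ and $P=\sum_t\varphi_t\ind{y_t\in A}$. Then~\eqref{eq:wlcbar} implies
\[
U-V\ge\frac{\gamma P}8+\frac12\sum_t\beta_t\bar u_t-kZS'.
\]

Both possible values of $z_l$ satisfy $z_l^2\le z_l+2/k$. Thus $\sum_t\bar L'_t\le4(U+2X/k)$, and Lemma~\ref{lem:regret} for $\beta_t$ gives
\[
\sum_t\beta_t\bar u_t\ge\frac1{16}\max\Bigl\{0,U-\frac{2X}k\Bigr\}-R.
\]
With $D=kZS'+R$ and $W=U-V+D$, we conclude that
\begin{equation}\label{eq:aligned}
W\ge\frac{\gamma P}8+\frac1{32}\max\Bigl\{0,U-\frac{2X}k\Bigr\}\ge0.
\end{equation}

\textbf{Step 3: the alignment controls the curvature.}
By~\eqref{eq:aligned}, $U\le32W+2X/k$ and $V\le U+D\le32W+2X/k+D$. Use $z_l^2\le z_l+2/k$ again, together with $\sum_{l\in A}\lambda_l\le Zk/K$ from Lemma~\ref{lem:progress}. We obtain
\[
\frac14\sum_t\bar L_t=\sum_t\varphi_tb_t\le U+\frac{2X}k+\frac VZ+\frac{2X}K\le64W+D+\frac{8X}K.
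\]
Since $\sum_t\bar a_t=W-D$ and $\eta^*\le1/512$,
\begin{align}
\eta^*\sum_t\bar a_t-(\eta^*)^2\sum_t\bar L_t
&\ge\frac{\eta^*W}2-2\eta^*D-\frac{32(\eta^*)^2X}K\nonumber\\
&\ge\frac{\eta^*\gamma}{16}\Bigl(P-\frac{32D}\gamma-\frac X{256}\Bigr).\label{eq:gain}
\end{align}
The last line uses $W\ge\gamma P/8$ and $\eta^*\le2^{-17}K\gamma$.

\textbf{Step 4: summing over the committee.}
Split $E=E^{\rm wrong}+E^{\rm miss}$. The first term is the weight of rounds in which a wrong label is returned. The second is the weight of rounds in which $y\in A$ and $\bot$ is returned. Every learner is consulted in rounds of the second kind, so $P\ge E^{\rm miss}$ for every learner.

Multiply the inequality of Lemma~\ref{lem:progress} by $\phi_t$ and sum over $t$. By~\eqref{eq:unbiased},
\begin{equation}\label{eq:total}
\sum_{i=1}^n\sum_t\Bigl(\eta^i_t\bar a^i_t-\frac{(\eta^i_t)^2\bar L^i_t}4\Bigr)\le\frac{\theta X}{512}-\frac\theta2E^{\rm wrong}.
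\end{equation}
By Lemma~\ref{lem:regret}, each inner sum is at least $-R$. Hence
\[
E^{\rm wrong}\le\frac X{256}+\frac{2nR}\theta.
\]

Let $m$ be the number of weak learners in the committee. By assumption, $n\ge m\ge2^{20}\theta/\psi\ge2^{20}\theta/\gamma$. In particular $n\gamma\ge1$, so $\min\{1,K\gamma\}=\min\{1,k\gamma\}$ and $\eta^*\gamma=2^{-17}\psi$. Thus $m\eta^*\gamma/16\ge\theta/2$. For each weak learner, the inner sum in~\eqref{eq:total} is at least the right side of~\eqref{eq:gain} minus $R$. Therefore
\[
\frac{m\eta^*\gamma}{16}\Bigl(E^{\rm miss}-\frac{32D}\gamma-\frac X{256}\Bigr)\le\frac{\theta X}{512}+nR,
\]
which gives
\[
E^{\rm miss}\le\frac{2X}{256}+\frac{32D}\gamma+\frac{2nR}\theta.
\]
Adding the two bounds and using $32/\gamma\le n/\theta$, we get
\[
E\le\frac{3X}{256}+\frac{32kZS'}\gamma+\frac{5nR}\theta.
\]

It remains to remove $X$ from $R$. We have $\log(1+s)\le\log n+s/n$ for $s\ge0$, and $\log n\le\zeta$. Hence $R\le23B\zeta+16X/n$. Since $80/\theta\le1/256$, it follows that $5nR/\theta\le115nB\zeta/\theta+X/256$. This proves $E\le X/64+\Delta$.\qed

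\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a round. Define the signed counter $\mu_j=r_j$ if $y\in A_j$, and $\mu_j=-r_j$ otherwise. If committee $j$ answers correctly, then $\mu_{j+1}=\mu_j+1$. There are three cases to check:
\begin{itemize}
\item a search returns $y$, and $\mu$ moves from $0$ to $1$;
\item a correct candidate is confirmed, and its counter rises;
\item a wrong candidate is rejected, and its counter falls.
\end{itemize}
Whatever the committee answers, $\mu_{j+1}\ge\mu_j-1$.

Let $s_j=\prod_{j'<j}(1-\rho_{j'})$. By the definitions of $\rho_j$ and $\phi_{t,j}$,
\[
\phi_{t,j}\le s_j\,2^{j-1-d}\,8^{-\mu_j},
\]
with equality if $\rho_j<1$. If $\rho_j=1$, then $\phi_{t,j+1}=0$. Since $s_{j+1}\le s_j$, we conclude that $\phi_{t,j+1}\le\phi_{t,j}/4$ when committee $j$ is correct, and that $\phi_{t,j+1}\le16\phi_{t,j}$ always. On the event of Lemma~\ref{lem:committee}, summing over rounds gives
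\[
X_{j+1}\le\frac{X_j}4+16E_j\le\frac{X_j}2+16\Delta\qquad(j\le d).
\]
Since $X_1=2^{-d}T$, it follows that $\sum_{j=1}^{d+1}X_j\le2^{1-d}T+32d\Delta$.

If the booster stops at $j$ with $r_j>0$ and $y\in A_j$, it predicts correctly. In every other case $\phi_{t,j}=q_j$. The conditional probability of a mistake in round $t$ is therefore at most $\sum_{j=1}^{d+1}\phi_{t,j}$. Apply~\eqref{eq:freedman} with $\nu=1$ to the mistake indicators. Outside one further event of probability at most $e^{-\zeta}$,
\[
M_T\le2\sum_{j=1}^{d+1}X_j+\zeta\le2^{2-d}T+64d\Delta+\zeta\le\epsilon T+64d\Delta+\zeta.
\]
The total failure probability is at most $9Ne^{-\zeta}+N\delta_0=\delta+N\delta_0$. By~\eqref{eq:constants}, $\Delta=\bigO\bigl(k\log K\,(S/\gamma+(n+\gamma^{-2})\zeta)\bigr)$, which gives the stated bound.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let the labels be independent and uniform, and let $x_t$ be constant. As in~\cite{BKL15,JGT17}, the votes are private signals that are independent given $y_t$ and independent of earlier rounds. For $t\le T_0$ they are uniform on $[k]$. For $t>T_0$, each wrong label has probability $\pi_-=(1-2\gamma)/k$, and $y_t$ has probability $\pi_+=\pi_-+2\gamma$.

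\textbf{The learners are weak.}
Condition on everything that determines a valid cost $c_t$. Since $c_t(h_t)\in[0,1]$ and $e^\gamma-1\le\gamma(1+\gamma)$,
\[
\E\,e^{\gamma c_t(h_t)}\le\exp\bigl(\gamma(1+\gamma)\,\E\,c_t(h_t)\bigr).
\]
Let $Y_t=c_t(h_t)-(1-\gamma)\|c_t\|_1/k$. For $t\le T_0$ we have $\E\,c_t(h_t)=\|c_t\|_1/k$, so $\E\,e^{\gamma Y_t}\le e^{2\gamma^2/k}$. For $t>T_0$ we have $\E\,c_t(h_t)=\pi_-\|c_t\|_1$ and $(1+\gamma)(1-2\gamma)\le1-\gamma$, so $\E\,e^{\gamma Y_t}\le1$. By Markov's inequality, with probability at least $1-\delta_0$,
\[
\sum_{t\le T}Y_t\le\frac{2\gamma T_0}k+\frac{\log(1/\delta_0)}\gamma\le S.
\]

\textbf{Every booster errs.}
For $t\le T_0$, the votes are independent of $y_t$, so any prediction is wrong with probability $1-1/k\ge1/2$.

For $t>T_0$, let $\mathsf P_y$ be the law of the $N$ votes given label $y$. For $y\ne y'$,
\[
\sum_h\sqrt{\mathsf P_y(h)\mathsf P_{y'}(h)}=(1-\chi)^N,\qquad \chi=(\sqrt{\pi_+}-\sqrt{\pi_-})^2.
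\]
Since $\pi_+\ge\max\{2\gamma,1/k\}$,
\[
\chi\le\frac{4\gamma^2}{\pi_+}\le\min\{2\gamma,4k\gamma^2\}\le\min\{1/2,4\psi\}.
\]
Hence $1-\chi\ge e^{-2\chi}\ge e^{-8\psi}$. For any predictor, the error probabilities under $y$ and under $y'$ sum to at least
\[
\sum_h\min\{\mathsf P_y(h),\mathsf P_{y'}(h)\}\ge\frac12(1-\chi)^{2N}\ge\frac12e^{-16N\psi},
\]
where the first inequality is Cauchy--Schwarz. Averaging over pairs of distinct labels proves (i). The last assertion of the theorem follows by summing (i) and (ii) over rounds.\qed

\end{document}
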